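# Targeted Intervention in Random Graphs with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner wants to raise welfare in a linear-quadratic network game but knows only the distribution of the network. Brown and Patange showed that, when edges are independent and the budget is large, targeting the first eigenvector of the expected adjacency matrix is near-optimal under mild spectral conditions. We study how far the independence assumption can be weakened. We assume that edges are $k$-wise independent for a fixed even $k$, that budgets are large, and that spillovers are bounded away from instability.

For $G(n,p)$ edge probabilities and $k\ge4$, uniform targeting is near-optimal once $np\gg n^{1/(k-1)}$, whereas the trace method needs $np\gg n^{2/k}$. Below a small multiple of $n^{1/(k-1)}$, we construct exactly $k$-wise independent graphs on which every intervention chosen in advance gets almost no benefit from spillovers, with constant probability. This lower bound is unconditional for $k=4,6,8,12$, and holds for all even $k\geq 4$ under Erdős's girth conjecture. We also give a guarantee for arbitrary edge probabilities that needs no spectral gap. For power law graphs with expected degrees from $\Theta(1)$ to $\Theta(\sqrt n)$, pairwise independence suffices for exponents in $(2,7/3)$ and does not suffice in $(7/3,3)$.

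## 1 Introduction

When people respond to the actions of their neighbors, an incentive given to one person can spread through a community. Galeotti, Golub, and Goyal [10] describe how a planner should use this effect. If actions are complements and the budget is large, incentives should be roughly proportional to the first eigenvector of the network.

Brown and Patange [3] show that the planner often does not need to see the network. If the graph is random with independent edges, and its expected adjacency matrix has a large enough first eigenvalue and spectral gap, then the first eigenvector of that matrix is near-optimal for almost all realizations. In $G(n,p)$, an expected degree much larger than $\log n$ is enough.

Mutual independence of all edges is a strong assumption. A planner who checks a model against edge frequencies, degree moments, and expected counts of small subgraphs is checking only a few edges at a time. Suppose that all such checks come out exactly right, so that any $k$ potential edges are independent. Is the same intervention still near-optimal? If it is not, can a planner who knows the whole joint distribution do better? We show that the answers depend on density, and we locate the thresholds.

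### 1.1 Contributions

Throughout, $k$ is fixed, budgets are large, and spillovers are bounded away from the level at which equilibrium breaks down. We call a random graph *untargetable* if, with high probability, an intervention chosen in advance gains asymptotically nothing from spillovers. Section 2 gives the exact definition.

Our main results concern $k$-wise independent versions of $G(n,p)$, with $d=np\ge1$ and $k\ge4$ even. There are three regimes, where $c>0$ is a small constant.

| Expected degree | Worst case over $k$-wise independent versions | Proved for |
|---|---|---|
| $d\gg n^{1/(k-1)}$ | Uniform targeting is near-optimal with high probability. | all even $k\ge4$ |
| $n^{1/k}\le d\le c\,n^{1/(k-1)}$ | No version is untargetable, but one defeats every fixed intervention with constant probability. | $k=4,6,8,12$ |
| $d\ll n^{1/k}$ | Some version is untargetable. | $k=4,6,10$ |

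Under Erdős's girth conjecture, all three rows hold for every even $k\ge4$. So improving the exponent $1/(k-1)$ for any such $k$ would disprove that conjecture. Without the conjecture, we construct untargetable versions for every even $k\ge4$ when $d\ll n^{4/(5k-4)}$. For $k=2$ there is a single threshold, at $d=\sqrt n$. We do not determine the thresholds for odd $k$.

The lower bounds come from a general planting theorem. It hides a prescribed graph without short cycles inside a sparse random graph, while keeping the edges exactly $k$-wise independent.

For arbitrary edge probabilities, we give a guarantee that improves the trace-method failure bound by a factor of the maximum expected degree. It is already useful under pairwise independence, and its exponent is tight for $k=2$ and $k=4$. For power law graphs with expected degrees from $\Theta(1)$ to $\Theta(\sqrt n)$, the range of exponents $(2,5/2)$ obtained in [3] shrinks under pairwise independence, and the new boundary is $7/3$.

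### 1.2 Related Work

The closest work is [3]. Interventions computed from a generating model are also studied by Parise and Ozdaglar [15] and by Klopp and Noskov [13]. In these papers, edges are mutually independent given the agents' types. Robustness to $k$-wise independence has been studied for pricing, prophet inequalities, and auctions [5, 11].

Alon and Nussboim [1] began the systematic study of $k$-wise independent graphs. They show that all degrees concentrate when $d\gg n^{2/k}$, and they bound eigenvalues through traces. Doron, Murtagh, Vadhan, and Zuckerman [6] use the same trace principle for sparsification. In our setting it gives near-optimality when $d\gg n^{2/k}$, and this is the best earlier bound we know of. Alon and Nussboim also plant unexpected subgraphs. Their construction needs $n^2p^k\to\infty$, which excludes the densities of our lower bounds when $k\ge4$.

Several of our tools are borrowed. Treating high-degree vertices separately is standard [8]. Our count of degenerate closed walks follows an idea of Janzer [12]. The planting proof uses the algebraic part of the cluster expansion [9], parity constraints like those of Cai, Fürer, and Immerman [4], and a combination of noise operators like that in Pisier's work on the Rademacher projection [16].

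## 2 Model and Preliminary Results

### 2.1 Setting

Agents $1,\dots,n$ form a simple undirected graph with adjacency matrix $A$. Agent $i$ chooses $a_i\in\mathbb R$ and receives
$$b_ia_i-\tfrac12a_i^2+\beta\sum_jA_{ij}a_ia_j,$$
where $\beta>0$. Write $\lambda_1$ for the largest eigenvalue and $v_1$ for an associated unit eigenvector. If $\beta\lambda_1(A)<1$, then $M=I-\beta A$ is positive definite and the equilibrium is $M^{-1}b$.

### 2.2 Targeted Intervention

An intervention is a vector $y$ with $\|y\|^2\le C$. It yields equilibrium welfare
$$W(y)=\tfrac12\|M^{-1}(b+y)\|^2.$$
Its *competitive ratio* is $W(y)/W(y^*)$, where $y^*$ is optimal for the realized graph. We always assume a large budget, meaning $\|b\|^2=o(C)$ as $n\to\infty$.

For $\|u\|\le1$, let $g(u)=\|M^{-1}u\|/\|M^{-1}\|$. The quantity $\sqrt{2W(y^*)}/\|M^{-1}\|$ lies between $\sqrt C$ and $\sqrt C+\|b\|$. The triangle inequality therefore gives
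$$\left|\sqrt{W(\sqrt C u)/W(y^*)}-g(u)\right|\le 2\|b\|/\sqrt C=o(1).\tag{1}$$

If $\beta\lambda_1(A)=r$, then every nonnegative unit vector has $g(u)\ge1-r$, because $M^{-1}u\ge u$ entrywise. Thus $(1-r)^2$ is the ratio earned by the direct effect of spending the budget, with no help from spillovers.

### 2.3 Random Graph Models

**Definition 1 ($k$-wise Independent Version).** Let $\bar A\in[0,1]^{n\times n}$ be nonzero and symmetric with zero diagonal. A *$k$-wise independent version* of $\bar A$ is a random graph with $\mathbb EA=\bar A$ in which any $k$ edge indicators are mutually independent.

We write $\lambda=\lambda_1(\bar A)$, $d_i=\sum_j\bar A_{ij}$, and $d_{\max}=\max_id_i$. For $G(n,p)$ we write $d=np$, and for even $k$ we write $\ell=k/2$. Implicit constants may depend on $k$. The abbreviation w.h.p. means with probability $1-o(1)$, and $x\ll y$ means $x=o(y)$.

An intervention is *oblivious* if it does not depend on the realization of $A$. It may depend on $b$, $\beta$, $C$, and the entire law of $A$. Our lower bounds are uniform over such vectors, so they also cover randomized choices.

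**Definition 2 (Near-Optimality and Untargetability).** Consider a sequence of random graphs.

1. A deterministic unit vector $u$ is *near-optimal* if the following holds for every fixed $r\in(0,1)$ and every choice of $0<\beta\le r/\lambda$. W.h.p., $\beta\lambda_1(A)<1$ and $\sqrt Cu$ has competitive ratio $1-o(1)$.
2. The graph is *untargetable* if for every fixed $r\in(0,1)$ there is a deterministic $\beta\le r/\lambda$ with two properties. First, $\beta\lambda_1(A)\to r$ in probability. Second, every oblivious intervention has ratio at most $(1-r)^2+o(1)$ w.h.p.

The restriction $\beta\lambda\le r<1$ is stronger than in [3], which only requires $\beta\lambda_1(A)<1$. Under it, an upper bound on the first eigenvalue is enough for near-optimality.

**Lemma 1.** *Suppose that edges are pairwise independent, $\lambda\to\infty$, and $\lambda_1(A)\le(1+o(1))\lambda$ w.h.p. Then every deterministic unit vector $u$ with $u^\top\bar Au\ge(1-o(1))\lambda$ is near-optimal.*

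In the other direction, a small hidden subgraph with a dominant eigenvalue defeats any intervention that misses it.

**Lemma 2.** *Let $A=A_H+A'$, where $A_H$ is the adjacency matrix of a subgraph $H$ on a vertex set $U$. Let $r\in(0,1)$ and $\beta=r/\lambda_1(H)$, and suppose $\zeta=\beta\|A'\|<1-r$. Then $r\le\beta\lambda_1(A)\le r+\zeta$. For $\|u\|\le1$,*
$$g(u)\le1-r+\|u_U\|+\frac{\zeta}{1-r},$$
*where $u_U$ is the restriction of $u$ to $U$.*

All proofs are in Appendix B.

## 3 Approximately Optimal Interventions

### 3.1 General Edge Probabilities

For even $k=2\ell$, define
$$\Gamma_k(\bar A)=\left(\frac{d_{\max}}{\lambda^2}\right)^{\ell-1}\frac{\sum_id_i(d_i+\lambda)}{\lambda^4}.$$

**Theorem 1.** *Let $k\ge2$ be even and let $A$ be any $k$-wise independent version of $\bar A$. For every fixed $\eta>0$,*
$$\Pr[\lambda_1(A)>(1+\eta)\lambda]=O_\eta(\Gamma_k(\bar A)).$$
*If $\Gamma_k(\bar A)\to0$, then $v_1(\bar A)$ is near-optimal. So is every deterministic unit vector $u$ with $u^\top\bar Au\ge(1-o(1))\lambda$.*

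Since $\sum_i d_i\le n\lambda$ and $\sum_id_i^2\le n\lambda^2$, we have
$$\Gamma_k\le 2n\,d_{\max}^{\ell-1}/\lambda^k.$$
For $d_{\max}\geq 1$, expanding $\mathbb E\operatorname{tr}(A-\bar A)^k$ gives only $O_\eta(nd_{\max}^{\ell}/\lambda^k)$. For $k=2$ the trace bound is vacuous, while Theorem 1 applies to every $\bar A$ with $\lambda\gg\sqrt n$.

The proof in [3] shows that $v_1(A)$ is close to $v_1(\bar A)$, and this can be false here. Extending an example from [1], color the agents independently and uniformly with $m=\lfloor n^{1/4}\rfloor$ colors, and join agents of equal color. The result is a pairwise independent $G(n,1/m)$ to which Theorem 1 applies. Yet it has a first eigenvector supported on one color class. Our proof instead shows that deleting $o(\lambda^2)$ edges brings the first eigenvalue down to $(1+o(1))\lambda$.

### 3.2 $G(n,p)$ Graphs

For $G(n,p)$, Theorem 1 requires $d\gg n^{2/(k+2)}$. When $k\ge6$ we can do better, because $G(n,p)$ has few short cycles.

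**Theorem 2.** *Let $k\ge2$ be even and let $A$ be any $k$-wise independent version of $G(n,p)$ with $d\ge1$.*

1. *If $k\ge4$ and $d\gg n^{1/(k-1)}$, then $\lambda_1(A)\le(1+o(1))d$ w.h.p., and $\mathbf 1/\sqrt n$ is near-optimal.*
2. *For all $d\geq 1$,*
$$\big(\mathbb E\lambda_1(A)^k\big)^{1/k}=O\big(d+(n^{2/k}d)^{1/3}\big).$$
*In particular, $A$ can be untargetable only if $d\ll n^{1/k}$.*

To see the idea, note that the first eigenvalue can exceed $(1+\eta)d$ only if some vertices have unusually large degree. In expectation there are $O(n/d^{\ell})$ such vertices. If $n\ll d^{k-1}$, so few vertices can raise the eigenvalue only by lying on about $d^{k-2}$ cycles of length $k-2$. But after conditioning on one such cycle, the remaining edges are still pairwise independent. The vertices of that cycle are therefore unlikely to have large degree.

## 4 Suboptimality of Oblivious Interventions

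### 4.1 Planting a Subgraph

The argument above suggests that a counterexample should hide a subgraph with large degree and few short cycles. The next theorem shows that this can be done without changing the joint law of any $k$ edges. Write $\operatorname{cyc}_j(H)$ for the number of $j$-cycles in $H$, with $\operatorname{cyc}_2=0$.

**Theorem 3.** *For every $k\ge2$ there is $c_k>0$ with the following property. Let $0<p\le1/2$, $d=np$, and $h=d/\sqrt{1+d}$. Let $H$ have $s\geq 1$ vertices, no cycle shorter than $k$, and all degrees at most $\Delta$, where $\Delta\ge\max(1,h)$. Assume*
$$s(\Delta/h)^k\le c_kn.\tag{2}$$
*If $\operatorname{cyc}_k(H)>0$, assume also that $(1+d)^{k-1}\le c_kn$.*

*Then there is a $k$-wise independent version of $G(n,p)$ and an event $\mathcal E$ with*
$$\Pr[\mathcal E]\ge\frac{c_kd^k}{c_kd^k+\operatorname{cyc}_k(H)}$$
*such that, conditionally on $\mathcal E$, the graph contains a uniformly placed copy of $H$. With probability $1-O(1/n)$, the edges outside this copy (all edges, if $\mathcal E$ fails) form a graph of maximum degree at most $3(d+\log n)$.*

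Planting $H$ changes the expected counts of many small subgraphs. We cancel these changes with one gadget for each graph $F$ having at most $k$ edges. The gadget has a parameter $\theta\in[-1,1]$. After suitable scaling, it changes the centered count of $F$ by $\theta+O(\theta^2)$ and every other count by $O(\theta^2)$. A fixed point argument then cancels all the forest counts exactly. The excess of $k$-cycles is too large for these gadgets. We offset it by mixing with a second distribution that has too few $k$-cycles.

### 4.2 Lower Bounds for $G(n,p)$ Graphs

**Definition 3 (Girth Exponent).** We say that $\mathrm{Girth}(j,\gamma)$ holds if there is a constant $K\geq 1$ with the following property. For every $D\ge1$, some graph has at most $KD^\gamma$ vertices, average degree at least $D$, maximum degree at most $KD$, and no cycle of length at most $2j+1$.

Erdős's girth conjecture implies $\mathrm{Girth}(j,j)$ for all $j$, and $\mathrm{Girth}(j,j)$ is known for $j=1,2,3,5$. The weaker statement $\mathrm{Girth}(j,3j/2-1)$ is known for all $j\ge2$. Appendix C gives the sources.

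**Theorem 4.** *Let $k=2\ell\ge2$ and assume $\mathrm{Girth}(\ell,\gamma)$. If $1\le d\ll n^{1/(\gamma+\ell)}$, then there is an untargetable $k$-wise independent version of $G(n,p)$. Every realization of it has*
$$\lambda_1(A)=\Omega\big((nd^\ell)^{1/(\gamma+k)}\big).$$

With $\gamma=\ell$, the range is $d\ll n^{1/k}$ and the eigenvalue is $\Omega((n^{2/k}d)^{1/3})$. Both match Theorem 2(2), and they do so unconditionally for $k=2,4,6,10$. With $\gamma=3\ell/2-1$, we get the unconditional range $d\ll n^{4/(5k-4)}$ for all even $k\ge4$.

Allowing the planted graph to contain $k$-cycles lets us reach the threshold of Theorem 2(1).

**Theorem 5.** *Let $k=2\ell\ge4$ and assume $\mathrm{Girth}(\ell-1,\ell-1)$, which holds for $k=4,6,8,12$. Fix $r\in(0,1)$ and $0<\epsilon<1-r$. There are $c,\delta>0$ such that, if $1\le d\le c\,n^{1/(k-1)}$, then some $k$-wise independent version of $G(n,p)$ and some deterministic $\beta\le r/d$ satisfy the following.*

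1. *W.h.p., $\beta\lambda_1(A)\le r+\epsilon$.*
2. *For large $n$, every oblivious intervention has competitive ratio at most $(1-r)^2+\epsilon$ with probability at least $\delta$.*

Under the same girth assumption, the proof also identifies the tail in the middle regime. For fixed $t\ge1$ and $n^{1/k}\le d\ll n^{1/(k-1)}$, the largest possible value of $\Pr[\lambda_1(A)\ge td]$ is $\Theta(t^{-k})$ for large $n$. The upper bound is Markov's inequality applied to Theorem 2(2).

When $d\gg\log n$, the expected matrices in Theorems 4 and 5 satisfy the concentration condition of [3] for any fixed accuracy and confidence. The failure is thus due to dependence among more than $k$ edges.

## A Graphs with Given Expected Degrees

Let $w_1\ge\dots\ge w_n>0$ and $\mathrm{vol}=\sum_iw_i$, and assume $w_1^2\le\mathrm{vol}$. The $G(w)$ model has $\bar A_{ij}=w_iw_j/\mathrm{vol}$ for $i\ne j$. Let $\tilde d=\sum_iw_i^2/\mathrm{vol}$.

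**Theorem 6.** *Suppose $w_n\ge1$ and $\mathrm{vol}=O(nw_n)$.*

1. *If $\tilde d\gg\mathrm{vol}^{1/3}$, then $w/\|w\|$ is near-optimal for every pairwise independent version of $G(w)$.*
2. *If $\tilde d\ll\mathrm{vol}^{1/3}$, then some pairwise independent version is untargetable.*

### A.1 Example: Power Law Graphs

Take $w_i\propto(i+i_0)^{-1/(\sigma-1)}$ with $2<\sigma<3$, $1\le w_n=O(1)$, and $w_1=\Theta(\sqrt n)$. Comparing sums with integrals gives $\mathrm{vol}=\Theta(n)$ and $\tilde d=\Theta(n^{(3-\sigma)/2})$. Part 1 therefore applies when $\sigma<7/3$, and part 2 applies when $\sigma>7/3$.

For $7/3<\sigma<5/2$, targeting by expected degree is near-optimal under full independence [3]. With the same edge probabilities and only pairwise independence, the graph can be untargetable.

## B Omitted Proofs

### B.1 Competitive Ratios

**Proof of Lemma 1.** Pairwise independence gives
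$$\operatorname{Var}(u^\top Au)=\sum_{i<j}4u_i^2u_j^2\operatorname{Var}(A_{ij})\le\tfrac12.$$
Hence $u^\top Au\ge(1-o(1))\lambda$ w.h.p. We also have $\beta\lambda_1(A)\le r+o(1)$ w.h.p. When $M$ is positive definite,
$$\|M^{-1}u\|\ge u^\top M^{-1}u\ge1/(u^\top Mu).$$
It follows that, w.h.p.,
$$g(u)\ge\frac{1-\beta\lambda_1(A)}{1-\beta u^\top Au}=1-o(1).$$
Now apply (1). ∎

**Proof of Lemma 2.** The eigenvalue bounds follow from monotonicity under adding edges and from the triangle inequality.

Let $M_H=I-\beta A_H$. Its inverse has norm $1/(1-r)$ and acts as the identity outside $U$. The identity $M^{-1}=M_H^{-1}+\beta M^{-1}A'M_H^{-1}$ gives
$$\|M^{-1}u\|\le1+\frac{\|u_U\|}{1-r}+\|M^{-1}\|\frac{\zeta}{1-r}.$$
Divide by $\|M^{-1}\|$, which is at least $1/(1-r)$. ∎

### B.2 Eigenvalue Bounds

We use a standard moment bound. Let $Z=\sum_jX_j$, where the $X_j\in[0,a]$ are $2\ell$-wise independent, and let $V=\sum_j\mathbb EX_j^2$. Then
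$$\mathbb E(Z-\mathbb EZ)^{2\ell}=O\big(V(V+a^2)^{\ell-1}\big).\tag{3}$$
Indeed, a term in the expansion vanishes unless each of its indices occurs at least twice. The terms with $m$ distinct indices contribute $O(V^ma^{2\ell-2m})$, where $1\le m\le\ell$.

**Proof of Theorem 1.** Fix $\eta\in(0,1]$. It is enough to prove the tail bound with $1+4\eta$ in place of $1+\eta$.

*Edge weights.* Let $z=(1+\eta)\lambda$ and $x=(I-\bar A/z)^{-1}\mathbf 1$. Then $x$ is positive and $\bar Ax\le zx$ entrywise. Put $R_i=1+d_i/(\eta\lambda)$, and let $\omega_{ij}$ be the point of $[1/R_i,R_j]$ closest to $x_j/x_i$.

We have $\omega_{ij}\omega_{ji}=1$. Since $\lambda\le d_{\max}$, we also have $\omega_{ij}\le R:=2d_{\max}/(\eta\lambda)$.

Let $m_i=\sum_j\bar A_{ij}\omega_{ij}$. The bounds $\omega_{ij}\le x_j/x_i+1/R_i$ and $\omega_{ij}\le R_j$ give, respectively,
$$m_i\le(1+2\eta)\lambda,\qquad\sum_im_i\le\frac1{\eta\lambda}\sum_jd_j(d_j+\lambda).\tag{4}$$

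*Deleting edges.* Set $L=(1+3\eta)\lambda$. Let $\nu_i$ be the least number of edges at $i$ whose deletion makes $\sum_jA_{ij}\omega_{ij}\le L$. For an integer $t\ge1$, define
$$Z_{i,t}=\sum_jA_{ij}\min(\omega_{ij},L/t),\qquad V_{i,t}=\sum_j\bar A_{ij}\min(\omega_{ij},L/t)^2.$$

We claim that $\nu_i\ge t$ implies $Z_{i,t}\ge L$. This is clear if at least $t$ edges at $i$ have weight at least $L/t$. Otherwise there are at most $t-1$ such edges. Deleting them leaves total weight above $L$, and the remaining weights are not truncated. This proves the claim.

By (4), $\mathbb EZ_{i,t}\le L-\eta\lambda$. Both $V_{i,t}$ and the square of each summand of $Z_{i,t}$ are at most $RL=O_\eta(d_{\max})$. So (3) and Markov's inequality give
$$\Pr[\nu_i\ge t]=O_\eta\big(V_{i,t}\,d_{\max}^{\ell-1}/\lambda^k\big).$$
For any $\omega>0$,
$$\sum_{t\ge1}\min(\omega,L/t)^2\le\int_0^\infty\min(\omega,L/t)^2\,dt=2L\omega.$$
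Thus $\sum_tV_{i,t}\le2Lm_i$. Summing over $t$ and $i$ and using (4), we obtain
$$\mathbb E\sum_i\nu_i=O_\eta(\lambda^2\Gamma_k).$$

*The eigenvalue.* Perform the deletions at all vertices, and call the remaining matrix $A^\circ$. Since $2|v_iv_j|\le\omega_{ij}v_i^2+\omega_{ji}v_j^2$, every unit vector $v$ satisfies
$$v^\top A^\circ v\le\sum_iv_i^2\sum_jA^\circ_{ij}\omega_{ij}\le L.$$
The Frobenius norm gives $\|A-A^\circ\|^2\le2\sum_i\nu_i$. By Markov's inequality, $\|A-A^\circ\|\le\eta\lambda$ except with probability $O_\eta(\Gamma_k)$. This proves the tail bound.

Finally, $d_{\max}\ge\lambda$ implies $\Gamma_k\ge\lambda^{-\ell-1}$. So $\Gamma_k\to0$ forces $\lambda\to\infty$, and Lemma 1 applies. ∎

For Theorem 2 we need a deterministic bound.

**Lemma 3.** *For every simple graph $G$ and integer $j\ge1$,*
$$\lambda_1(G)^{2j}\le8j\operatorname{cyc}_{2j}(G)+(4j^2)^j\sum_v\deg(v)^j.$$

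**Proof.** We bound $T=\operatorname{tr}A^{2j}$. If $j=1$, then $T=\sum_v\deg(v)$, so let $j\ge2$.

The closed walks of length $2j$ without a repeated vertex number $4j\operatorname{cyc}_{2j}(G)$. Any other closed walk visits the same vertex at two positions whose distance $a$ satisfies $2\le a\le2j-2$. There are at most $2j^2$ choices of positions. Each accounts for $\sum_v(A^a)_{vv}(A^{2j-a})_{vv}$ walks.

Let $\phi_a(v)$ be the $a$th absolute moment of the spectral measure of $A$ at $v$. These moments are log-convex in $a$, so
$$(A^a)_{vv}(A^{2j-a})_{vv}\le\phi_2(v)\,\phi_{2j-2}(v)\le\deg(v)\,\phi_{2j}(v)^{1-1/j}.$$
Summing over $v$ with Hölder's inequality gives
$$T\le4j\operatorname{cyc}_{2j}(G)+2j^2\Big(\sum_v\deg(v)^j\Big)^{1/j}T^{1-1/j}.$$
One of the two terms on the right is at least $T/2$, and the lemma follows. ∎

**Proof of Theorem 2.** Fix $\eta\in(0,1]$, a number $x\ge\eta d$, and an integer $1\le j\le\ell$. Let $B$ be the set of vertices of degree greater than $d+x$, and let $G_B$ consist of the edges touching $B$. Then
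$$\lambda_1(A)\le d+x+\lambda_1(G_B).\tag{5}$$
Every edge of $G_B$ at a vertex outside $B$ leads into $B$. Therefore
$$\sum_{v\notin B}\deg_{G_B}(v)^j\le(d+x)^{j-1}\sum_{v\in B}\deg(v)\le\sum_{v\in B}\deg(v)^j.$$

Let $Y_v=\deg(v)-\mathbb E\deg(v)$. For $v\in B$ we have $Y_v>x$ and $\deg(v)\le2Y_v/\eta$. Hence
$$\deg(v)^j\,\mathbf 1_{v\in B}\le(2/\eta)^jx^{j-k}Y_v^k.$$
By (3), $\mathbb EY_v^k=O(d^\ell)$. Lemma 3 now gives
$$\mathbb E\lambda_1(G_B)^{2j}=O_\eta\big(\mathbb E\operatorname{cyc}_{2j}(G_B)+nd^\ell x^{j-k}\big).\tag{6}$$

*Part 1.* Take $j=\ell-1$ and $x=\eta d$. The second term of (6) is $O_\eta(n/d)$. For $k=4$ the first term is zero.

For $k\ge6$, fix a potential cycle of length $k-2$ and a vertex $v$ on it. Conditionally on the presence of the cycle, the other edge indicators are pairwise independent with mean $p$. By Chebyshev's inequality, the conditional probability that $v\in B$ is at most $d/(\eta d-2)^2=O_\eta(1/d)$ for large $n$. Every cycle of $G_B$ meets $B$, so $\mathbb E\operatorname{cyc}_{k-2}(G_B)=O_\eta(d^{k-3})$.

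In both cases, Markov's inequality yields
$$\Pr[\lambda_1(G_B)>\eta d]=O_\eta\Big(\frac1d+\frac n{d^{k-1}}\Big)=o(1).$$
Since $\eta$ is arbitrary, (5) and Lemma 1 complete this part.

*Part 2.* Take $j=\ell$, $\eta=1$, and $x=d+(n^{1/\ell}d)^{1/3}$. Then $\mathbb E\operatorname{cyc}_k(G_B)\le d^k\le x^k$ and $nd^\ell x^{-\ell}\le x^k$. The moment bound follows from (5) and (6).

Now suppose $A$ is untargetable and $d=\Omega(n^{1/k})$ along a subsequence. On that subsequence $\mathbb E\lambda_1(A)=O(d)$. Since $\beta\lambda_1(A)\to r$ in probability, $\beta d$ is bounded away from zero. As in the proof of Lemma 1, w.h.p.
$$g(\mathbf 1/\sqrt n)\ge\frac{1-r}{1-\beta d}-o(1).$$
This exceeds $1-r$ by a constant, which contradicts untargetability. ∎

### B.3 The Planting Theorem

In this subsection, implicit constants depend only on $k$. We first express $k$-wise independence as a single equation.

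**Signatures.** Let $\mathcal F$ be the finite set of isomorphism types of graphs with between $1$ and $k$ edges and no isolated vertices. For $F\in\mathcal F$, let $e(F)$ be its number of edges. Let $\operatorname{rk}F$ be its number of vertices minus its number of components.

Consider the real vector space with basis $\{1\}\cup\mathcal F$. Multiply graphs by disjoint union, and set any product with more than $k$ edges to zero. This gives a commutative algebra in which the span of $\mathcal F$ is nilpotent. So $\exp$ on this span, and $\log$ on elements with constant term $1$, are finite sums that obey the usual identities.

For a set $S$ of pairs of agents, let $[S]$ be its isomorphism type, with $[\emptyset]=1$. For a random graph $G$, define
$$\mu(S)=\mathbb E\prod_{e\in S}(A_e-p),\qquad\Phi(G)=\sum_{|S|\le k}\mu(S)[S].$$
We call $\Phi(G)$ the *signature* of $G$. It has three properties.

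- **(S1)** If $\Phi(G)=1$, then a uniformly random relabeling of $G$ is a $k$-wise independent $G(n,p)$. Relabeling replaces $\mu(S)$ by its average over all copies of $[S]$, which is zero for $1\le|S|\le k$. These moments determine the joint law of any $k$ indicators.
- **(S2)** Place independent random graphs on disjoint vertex sets, and include all other pairs independently with probability $p$. The signature of the result is the product of their signatures.
- **(S3)** The signature of a mixture is the corresponding average of signatures.

To bound logarithms of signatures, suppose that the agents are partitioned into *sites*. A *polymer* is a nonempty set of at most $k$ pairs, each joining two distinct sites, that is connected as a graph on the sites. A *cluster* is a nonempty multiset of polymers whose union is connected on the sites.

**Lemma 4.** *Suppose that, for $|S|\leq k$, the moment $\mu(S)$ vanishes if $S$ has a pair inside a site, and otherwise is the product of $\mu$ over the components of $S$ on the sites. Then*
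$$\log\Phi(G)=\sum_{\mathcal K}\alpha(\mathcal K)\prod_{S\in\mathcal K}\mu(S)[S].$$
*The sum is over clusters with at most $k$ pairs in total, counted with multiplicity. The coefficients satisfy $\alpha(\mathcal K)=O(1)$, and $\alpha(\mathcal K)=1$ if $\mathcal K$ is a single polymer.*

**Proof.** Introduce a formal variable $z_S$ for each polymer. Let $P$ be the sum of $\prod z_S$ over all families of site-disjoint polymers, including the empty family. Substituting $z_S=\mu(S)[S]$ turns $P$ into $\Phi(G)$.

To find the coefficient of a monomial in $\log P$, set all variables outside that monomial to zero. The coefficient then depends only on the multiplicities and on which polymers share a site. It is therefore $O(1)$ in degree at most $k$, and it is $1$ in degree one. If the polymers split into two groups that share no site, the restricted polynomial factors. Its logarithm is then a sum with no mixed monomials, so the coefficient is zero. ∎

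The next lemma shifts the means of many edges without creating any higher centered moments up to order $k$.

**Lemma 5.** *There is $c>0$, depending only on $k$, with the following property. Let $p\le1/2$, $Np\le d$, $\kappa=c/\sqrt{1+d}$, and $\chi\in\{\pm1\}^N$. Some law on $\{0,1\}^N$, with density at most $2$ relative to independent Bernoulli$(p)$ bits, satisfies*
$$\mathbb E(X_i-p)=\kappa p\chi_i,\qquad\mathbb E\prod_{i\in S}(X_i-p)=0\quad(2\le|S|\le k).$$

**Proof.** In this proof, expectations refer to independent Bernoulli$(p)$ bits. Write $\hat f(S)=\mathbb E[f\prod_{i\in S}(X_i-p)]$.

For a nonempty set $J$ of coordinates, let $Y=\sum_{i\in J}(X_i-p)$ and $V=\mathbb EY^2$. Then $|J|p/2\le V\le d$ and $\mathbb EY^4\le V+3V^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{V^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{|J|p}{4\sqrt{1+d}}.$$
By symmetry, $\operatorname{sign}(Y)$ has coefficient $\mathbb E|Y|/|J|$ at each singleton in $J$, and zero at other singletons. Apply this to the two level sets of $\chi$, scale down, and subtract. We get a function $f$ with $|f|\le2$ and $\hat f(\{i\})=p\chi_i/(4\sqrt{1+d})$.

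Let $T_\rho$ be the averaging operator that keeps each bit with probability $\rho$ and resamples it otherwise. It does not increase the supremum norm, and it multiplies $\hat f(S)$ by $\rho^{|S|}$. Since Vandermonde matrices are invertible, there are $a_0,\dots,a_k$ with
$$\sum_{i=0}^ka_i(i/k)^j=\mathbf 1_{j=1}\qquad(0\le j\le k).$$
Put $a=\sum_i|a_i|$. The function $1+\frac1{2a}\sum_ia_iT_{i/k}f$ lies in $[0,2]$ and has mean $1$. It is the required density, with $c=1/(8a)$. ∎

We can now build the gadgets. For $1\le N\le n$ and $\kappa$ as in Lemma 5, define the scale
$$\pi(F)=N^{1+\operatorname{rk}F}(\kappa p)^{e(F)}.$$

**Lemma 6.** *For each $F\in\mathcal F$ and $\theta\in[-1,1]$, there is a random graph $G_{F,\theta}$ on at most $2kN$ agents such that*
$$\log\Phi(G_{F,\theta})=\theta\,\pi(F)F+\sum_{F'\in\mathcal F}Q_{F,F'}(\theta)\,\pi(F')F',$$
*where each $Q_{F,F'}$ is a polynomial with $|Q_{F,F'}(\theta)|=O(\theta^2)$ on $[-1,1]$. Every agent $v$ satisfies $\mathbb E2^{\deg(v)}\le2^k(1+2p)^{n'}$, where $n'$ is the number of agents in the gadget.*

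**Proof.** *Construction.* Choose one vertex in each component of $F$, and merge the chosen vertices into a root $o$. This gives a simple connected graph $F^\circ$ with $1+\operatorname{rk}F$ vertices. Order its vertices by breadth-first search from $o$, and direct each edge forward. Every vertex except $o$ has an incoming edge.

For each vertex $a$ of $F^\circ$, create a layer $V_a$ of $N$ sites. A site of $V_o$ has one agent for each component of $F$. Every other site is a single agent.

For an edge $f=(a\to a')$ and sites $x\in V_a$ and $x'\in V_{a'}$, give the corresponding pair of agents *type $f$*. If $a=o$, use the agent of $x$ that belongs to the component containing $f$. We call this pair outgoing at $x$ and incoming at $x'$.

Each site $x\in V_a$ independently draws signs $(\xi_{x,f})_{f\ni a}$ with density
$$1+\theta_a\prod_{f\ni a}\xi_{x,f}$$
relative to uniform signs. Here $\theta_o=\theta$, and $\theta_a=1$ for $a\ne o$. The product of all the signs at $x$ has mean $\theta_a$. The product of any nonempty proper subset of them has mean zero.

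Now condition on the signs. For each $f=(a\to a')$ and each $x\in V_a$, draw the $N$ outgoing pairs of type $f$ at $x$ from Lemma 5, with $\chi_{x'}=\xi_{x,f}\xi_{x',f}$. These draws are independent of one another. Include each pair without a type independently with probability $p$.

*Moments.* Call a set $S$ of at most $k$ pairs *admissible* if:

- every pair in $S$ has a type;
- no site has two outgoing pairs of the same type in $S$;
- at each site $x\in V_a$, the numbers of pairs of $S$ of the various types $f\ni a$ are all even or all odd.

Call a site *odd* in the latter case. Given the signs, the centered moment of $S$ is zero unless the first two conditions hold. If they hold, it equals $(\kappa p)^{|S|}$ times the product of the signs at both ends of all pairs. Averaging over the signs gives zero unless the third condition holds.

In an admissible set, a site with an outgoing pair is odd. In particular, every touched site of $V_o$ is odd. Let $j(S)$ be the number of sites of $V_o$ that $S$ touches. Then
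$$\mu(S)=\begin{cases}(\kappa p)^{|S|}\theta^{j(S)}&\text{if $S$ is admissible,}\\0&\text{otherwise.}\end{cases}$$
This formula factors over components on the sites, so Lemma 4 applies.

*The linear term.* Let $S$ be nonempty and admissible. A touched site in the earliest touched layer has an outgoing pair, so it is odd. It has no incoming pair, so its layer must be $V_o$. Hence $j(S)\ge1$.

Suppose $j(S)=1$. We show by induction that every layer has exactly one touched site, and that this site is odd. This is true for $V_o$. Assume it for all layers before $a$. Then $S$ has exactly one pair of each type entering $a$, and there is at least one such type. Any touched site of $V_a$ therefore meets some type exactly once, so it is odd. An odd site must receive a pair of every type entering $a$. So there is exactly one touched site in $V_a$.

It follows that $S$ consists of all typed pairs among one site from each layer, and so $[S]=F$. Conversely, each of the $N^{1+\operatorname{rk}F}$ such choices gives an admissible polymer with $j(S)=1$. Together these polymers contribute $\theta\pi(F)F$ to the logarithm. Every other contributing cluster carries at least two powers of $\theta$.

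*The other terms.* Consider a cluster $S_1,\dots,S_t$ with $\prod_i[S_i]=F'$, and let $S_i$ touch $n_i$ sites. A spanning tree of $S_i$ on its sites is a forest on the agents, so $n_i-1\le\operatorname{rk}[S_i]$. The cluster is connected, so the number of sites it touches is at most
$$1+\sum_i(n_i-1)\le1+\operatorname{rk}F'.$$
There are thus $O(N^{1+\operatorname{rk}F'})$ such clusters. Apart from the polymers already counted, each contributes $O(\theta^2(\kappa p)^{e(F')})$. This proves the formula.

*Degrees.* Condition on the signs and fix an agent $v$. At most $k$ of the draws from Lemma 5 consist of pairs outgoing at $v$, and each has density at most $2$. The other pairs at $v$ lie in distinct independent draws, and each is present with probability at most $2p$. The bound on $\mathbb E2^{\deg(v)}$ follows. ∎

**Proof of Theorem 3.** Set $N=\lfloor n/(4k|\mathcal F|)\rfloor$. If $c_k$ is small, then (2) ensures that $s\le n/2$, $N\geq 1$, and $N=\Theta(n)$.

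*Step 1: the effect of planting.* Let $G_H$ be the graph on $s$ agents that contains $H$ and includes each other pair independently with probability $p$. Its moments are
$$\mu(S)=(1-p)^{|S|}\,\mathbf 1_{S\subseteq H}.$$
Apply Lemma 4 with single agents as sites. Every contributing polymer is a tree or a $k$-cycle, and a $k$-cycle can only form a cluster by itself.

There are $O(s\Delta^e)$ clusters in $H$ with $e$ pairs in total, because their union is connected. A forest $F$ with $e$ edges has $\pi(F)=N(N\kappa p)^e=\Theta(nh^e)$. Writing $\mathsf C_k$ for the $k$-cycle, we obtain
$$\log\Phi(G_H)=\tau^+\mathsf C_k+\sum_{F\in\mathcal F}t_F\,\pi(F)F,$$
where
$$\tau^+=(1-p)^k\operatorname{cyc}_k(H),\qquad\|t\|_\infty=O\big(\tfrac sn(\Delta/h)^k\big)=O(c_k).$$
For $k=2$ the cycle term is absent.

*Step 2: canceling the forests.* Place $G_H$ and one gadget $G_{F,\theta_F}$ for each $F\in\mathcal F$ independently on disjoint sets of agents. The gadgets use at most $n/2$ agents. Include all remaining pairs independently with probability $p$, and call the result $G^+$. By (S2) and Lemma 6,
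$$\log\Phi(G^+)=\tau^+\mathsf C_k+\sum_F\big(t_F+\theta_F+Q_F(\theta)\big)\pi(F)F.$$
Here $Q$ is a continuous map with $\|Q(\theta)\|_\infty\le K_0\|\theta\|_\infty^2$, for some $K_0\ge1$ that depends only on $k$.

Choose $c_k$ small enough that $\|t\|_\infty\le1/(4K_0)$. Then $\theta\mapsto-t-Q(\theta)$ maps the cube $\|\theta\|_\infty\le1/(2K_0)$ into itself. By Brouwer's theorem it has a fixed point. At that point,
$$\Phi(G^+)=\exp(\tau^+\mathsf C_k)=1+\tau^+\mathsf C_k.$$
If $\operatorname{cyc}_k(H)=0$, take a random relabeling of $G^+$, let $\mathcal E$ be the sure event, and apply (S1). In that case only the degree bound of Step 4 remains.

*Step 3: canceling the cycles.* Draw $G'$ from the fully independent $G(n,2p)$. Call a $k$-cycle of $G'$ *lone* if it shares no edge with another $k$-cycle of $G'$. Obtain $G^-$ by deleting each edge of $G'$ with a fair coin. The coins are independent, except that on each lone cycle they are conditioned to delete an odd number of edges.

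Any $k$ of these coins are independent and fair unless they form a lone cycle. A lone cycle never survives. Hence, for $|S|\le k$,
$$\Pr[S\subseteq G^-]=p^{|S|}-2^{-k}\Pr[S\text{ is a lone cycle of }G'].$$
This gives $\Phi(G^-)=1-\tau^-\mathsf C_k$, where $\tau^-$ is $2^{-k}$ times the expected number of lone cycles.

Condition on the presence of a given $k$-cycle in $G'$. Another $k$-cycle that shares exactly $i$ edges with it, where $1\le i<k$, shares at least $i+1$ vertices. The expected number of such cycles is therefore
$$O\Big(\sum_{i=1}^{k-1}n^{k-i-1}p^{k-i}\Big)=O\big((1+d)^{k-1}/n\big).$$
This is at most $1/2$ when $c_k$ is small. So the given cycle is lone with conditional probability at least $1/2$, and $\tau^-=\Omega(d^k)$.

With probability $\tau^-/(\tau^++\tau^-)$ choose $G^+$, and call this event $\mathcal E$. Otherwise choose $G^-$. By (S3), the mixture has signature $1$. By (S1), a random relabeling of it is a $k$-wise independent $G(n,p)$. The stated bound on $\Pr[\mathcal E]$ holds once $c_k$ is small enough.

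*Step 4: degrees.* Let $\deg'(v)$ count the edges at $v$ outside the planted copy. In $G^+$, Lemma 6 gives
$$\mathbb E2^{\deg'(v)}\le2^k(1+2p)^n\le2^ke^{2d}.$$
The same bound holds in $G^-$, which is a subgraph of $G'$. Since $e^2<8$, Markov's inequality gives
$$\Pr[\deg'(v)>3(d+\log n)]\le2^kn^{-2}.$$
A union bound over $v$ completes the proof. ∎

### B.4 Lower Bounds for Intervention

Each proof below plants a graph $H$ on a uniformly random set $U$ of $s$ agents and takes $\beta=r/\lambda_1(H)$. For an oblivious intervention $\sqrt Cu$, we then have
$$\mathbb E\big[\|u_U\|^2\mid\mathcal E\big]\le s/n.\tag{7}$$
We also use that $\sqrt{d/2}\le h\le\sqrt d$ when $d\ge1$.

**Proof of Theorem 4.** Let $D=c(nd^\ell)^{1/(\gamma+k)}$ for a small constant $c>0$. The assumption on $d$ gives $D\gg d+\log n$.

Take $H$ from $\mathrm{Girth}(\ell,\gamma)$, and let $\Delta=KD$. Then $H$ has no cycle of length at most $k$, and $\lambda_1(H)\ge D$. Moreover,
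$$s(\Delta/h)^k=O(D^{\gamma+k}/d^\ell)=O(c^{\gamma+k}n).$$
So Theorem 3 applies with $\Pr[\mathcal E]=1$, and every realization has $\lambda_1(A)\ge D$.

By (2), $s/n\le(h/\Delta)^k=o(1)$. Hence (7) gives $\|u_U\|=o(1)$ w.h.p. The degree bound gives $\zeta\le3(d+\log n)/D=o(1)$ w.h.p. Lemma 2 and (1) now show that the graph is untargetable. ∎

**Proof of Theorem 5.** The case $d<\log n$ follows from the unconditional form of Theorem 4, so assume $d\ge\log n$.

Fix $t\ge1$ and put $D=td$. Take $H$ from $\mathrm{Girth}(\ell-1,\ell-1)$, and let $\Delta=KD$. Then $H$ has no cycle shorter than $k$, and $\lambda_1(H)\ge td$.

Two vertices of $H$ are joined by at most one path with $\ell-1$ edges, since two such paths would contain a cycle of length at most $k-2$. A $k$-cycle is therefore determined by any of its subpaths with $\ell+1$ edges. This gives
$$\operatorname{cyc}_k(H)\le s\Delta^{\ell+1}=O(t^kd^k).$$
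We also have
$$s(\Delta/h)^k=O(t^{3\ell-1}d^{k-1}).$$
Both size assumptions of Theorem 3 thus hold when $d\le cn^{1/(k-1)}$, with $c$ small in terms of $t$. The theorem gives $\Pr[\mathcal E]=\Omega(t^{-k})$, and $\lambda_1(A)\ge td$ on $\mathcal E$.

W.h.p. the unplanted edges have maximum degree at most $6d$. In that case $\beta\lambda_1(A)\le r+6/t$, whether or not $\mathcal E$ occurs. Take $t>6/\epsilon$, which gives the first claim.

We have $s/n\le(h/\Delta)^k=o(1)$. By (7) and Lemma 2, with probability at least $\Pr[\mathcal E]-o(1)$,
$$g(u)\le1-r+\frac6{t(1-r)}+o(1).$$
Choose $t$ large in terms of $r$ and $\epsilon$, and apply (1). ∎

**Proof of Theorem 6.** *Part 1.* The matrix $\bar A$ is obtained from $ww^\top/\mathrm{vol}$ by removing a diagonal with entries in $[0,1]$. So $u=w/\|w\|$ satisfies
$$\tilde d-1\le u^\top\bar Au\le\lambda\le\tilde d.$$
Since $d_i\le w_i$, we get $\Gamma_2=O(\mathrm{vol}/\tilde d^{\,3})=o(1)$. Theorem 1 applies.

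*Part 2.* Let $p=w_n^2/\mathrm{vol}$, which is at most every off-diagonal entry of $\bar A$. Then $d=np=\Theta(w_n)$ and $nh^2=\Theta(\mathrm{vol})$. We also have $d\le w_n\le\tilde d$ and $n\le\mathrm{vol}\le n^2$. In particular, $p\to0$.

Let $H$ be a clique on $s=\lfloor c\,\mathrm{vol}^{1/3}\rfloor$ vertices, for a small constant $c>0$. Theorem 3 applies with $k=2$ and $\Delta=s$. It gives a pairwise independent $G(n,p)$ that always contains a uniformly placed copy of $H$. Its other edges have spectral norm $O(d+\log n)=o(s)$ w.h.p.

Take the union with an independent graph $G''$ whose edges are mutually independent, with probabilities
$$\frac{\bar A_{ij}-p}{1-p}\le\bar A_{ij}.$$
The union is a pairwise independent version of $G(w)$.

In $G''$, the expected number of $4$-cycles is at most $\tilde d^{\,4}$, and $\mathbb E\deg(i)^2\le2w_i^2$. Lemma 3 gives
$$\mathbb E\lambda_1(G'')^4=O\big(\tilde d^{\,4}+\tilde d\,\mathrm{vol}\big)=o(s^4).$$
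Hence $\zeta=o(1)$ w.h.p. Also $s=o(n)$, and $\lambda_1(H)=s-1\ge\lambda$ for large $n$. Lemma 2, (7), and (1) show that the union is untargetable. ∎

## C Imported Results

We use two known families of graphs. For both, take a prime power $q$ between $2D$ and $4D$ to meet Definition 3.

**Proposition 1 (classical; see [2] for $j=3,5$).** *For $j\in\{1,2,3,5\}$ and every prime power $q$, there is a $(q+1)$-regular bipartite graph of girth $2j+2$ with $2(1+q+\dots+q^j)$ vertices.*

This gives $\mathrm{Girth}(j,j)$ for these four values of $j$.

**Proposition 2 ([14]).** *For every odd $m\ge1$ and every prime power $q$, there is a $q$-regular bipartite graph of girth at least $m+5$ with at most $2q^{\,m-\lfloor(m+2)/4\rfloor+1}$ vertices.*

Taking $m=2j-3$ gives $\mathrm{Girth}(j,3j/2-1)$ for every $j\ge2$.

Finally, Erdős's girth conjecture [7] asserts that, for each $j$, there are $s$-vertex graphs with $\Omega(s^{1+1/j})$ edges and no cycle of length at most $2j$. To deduce $\mathrm{Girth}(j,j)$, take $s$ to be a large enough multiple of $D^j$. Pass to a bipartite subgraph with exactly $\lceil D\rceil s$ edges. Then split each vertex into as few vertices as possible, each of degree at most $2\lceil D\rceil$. Splitting does not decrease the girth, and it leaves at most $2s$ vertices, so the average degree is at least $D$.
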